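# Sharp Step-Size Limits for Non-uniform Subsampling of Gradients in Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Zha and Tao proposed to reduce the error of stochastic gradient MCMC by drawing each datum with state-dependent probabilities. We determine how far this idea can go in a high-dimensional extension of their Gaussian benchmark. The target is strongly log-concave and well conditioned, and the gradient errors are additive and given by a fixed Gaussian data set of size $d^{1+\rho}\le n\le e^{o(d)}$. The sampler is Euler–Maruyama underdamped Langevin with fixed friction and one datum per step. Call it accurate if its time-averaged law, given the data, is within $o(\sqrt d)$ of the target in $W_2$.

For the joint law of position and momentum, the critical step size is $\sqrt{8\log(n/d)/(nd)}$. At any fixed multiple above it, no choice of indices is accurate, even one that knows the future noise. At any fixed multiple below it, state-dependent weights are accurate. If the weights are at most $m/n$, with $m\to\infty$ and $m\le n/d$, then $\log m$ replaces $\log(n/d)$, and we also find the exact leading-order optimal error. For the position marginal of a standard Gaussian target, the critical step size is $n^{-1/4}(8\log m/(3d))^{3/4}$, and unrestricted selection gains less than a factor of 10 over $m=n/d$. The weights we construct use a full data pass, so their role is to show that the lower bounds are sharp.

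## 1 Introduction

Suppose we wish to sample a density proportional to $e^{-V}$ on $\mathbb R^d$, where $V=\sum_{i=1}^nV_i$ has many terms. Stochastic gradient MCMC (SG-MCMC) runs a discretized Langevin dynamics with $n\nabla V_I$ in place of $\nabla V$. A uniform index $I$ adds noise that heats the chain, and the usual remedy is a very small step size.

Li, Wang, Zha and Tao [1] keep the update and change the law of $I$. Their exponentially weighted stochastic gradient (EWSG) uses probabilities that depend on the current position and momentum, approximated by $M$ Metropolis steps on the index. They prove an upper bound on the error and observe better accuracy at large step sizes. This leaves two questions. How large a step could the *best* weights tolerate? How much can a longer index chain help?

We answer both for the model of Sec. 3, which has a well-conditioned strongly convex potential and additive Gaussian gradient errors. Suppose no datum is used with probability above $m/n$, where $m\to\infty$. An index chain of length $M\le m-1$ has this property. Set

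$$
\Lambda=\log\min\Big\{m,\frac nd\Big\},\qquad h_1=\sqrt{\frac{8\Lambda}{nd}},\qquad h_2=n^{-1/4}\Big(\frac{8\Lambda}{3d}\Big)^{3/4}. \tag{1}
$$

The joint law of position and momentum has a sharp threshold at $h_1$ (Theorem 3). For a standard Gaussian target and $m\le n/d$, the position marginal has a sharp threshold at $h_2$ (Theorem 4). Unbiased weights need $h=O(1/n)$, so biased selection gives a polynomial gain. However, the thresholds grow only logarithmically in $m$, and the joint threshold stops growing at $m=n/d$.

The data set is drawn once and then reused, which is the main difficulty in both directions. The lower bound must cover rules that plan ahead and repeat data points. The upper bound must produce the whole target distribution for the given data, although the index can have far fewer than $d$ nats of entropy. We prove the latter by combining an entropy balance with an expansion property of the random data.

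We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The vector $G$ is standard Gaussian and independent of everything else, $\mathsf N$ is its law, and $\varphi_\sigma$ is the density of $\sigma G$.

## 2 Related Works

**Bias of SG-MCMC.** The first-order bias caused by unbiased stochastic gradients is analyzed in [2], and more recently for underdamped dynamics in [3, 4]. Paulin and Whalley [4] show that it is sharp for a Gaussian target with additive Gaussian noise. It can be reduced by changing the friction or the injected noise [5, 6, 7]. Our weights imitate the extra friction of [5, 6] through the choice of index alone. Preferential subsampling [8] uses importance weights to keep the estimator unbiased, and so lies outside the scheme of [1].

**Lower Bounds.** Johndrow, Pillai and Smith [9] and Pillai, Smith and Zaman [10] bound the computational cost of subsampling MCMC. The strongest results of [9] concern reversible chains, and [10] draws minibatches independently from a fixed law. Oracle lower bounds appear in [11, 12]. These results limit what can be learned from few gradient evaluations. Ours hold even when the selection rule knows all the data. To our knowledge, no sharp step-size threshold for state-dependent weights has been published.

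**Vector Balancing.** Choosing signs to create a restoring drift is standard in online discrepancy [13, 14], and the walk of [15] preserves a Gaussian law. Closest in spirit, Fiedler, Jackson, Lacker and Niles-Weed [16] show that choosing signs for fresh Gaussian vectors amounts, in high dimension, to steering a Brownian motion with an $L^2$-bounded drift. We share this viewpoint, but reuse a fixed set of vectors and prescribe the resulting distribution. Deriving expansion from matrix concentration follows Landau and Russell's proof of the Alon–Roichman theorem [17].

## 3 Underdamped Langevin with a Selected Datum

Fix $\kappa\ge1$ and $\gamma,\rho>0$. Let $V\in C^2(\mathbb R^d)$ satisfy $V(0)=0$, $\nabla V(0)=0$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Draw independent standard Gaussian data $z_1,\dots,z_n\in\mathbb R^d$, with average $\bar z$, and put

$$
V_i(\theta)=\frac1nV(\theta)-\frac1{\sqrt n}\langle z_i-\bar z,\theta\rangle .
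$$

The benchmark of [1, Sec. 5.1] has terms $\frac12\|\vartheta-z_i\|^2$. In the coordinates $\theta=\sqrt n(\vartheta-\bar z)$, it is the case $V=\|\theta\|^2/2$.

The target is $\pi=\pi_\theta\otimes\mathsf N$, with $\pi_\theta\propto e^{-V}$. Starting from $\theta_0=r_0=0$, the sampler of [1] is

$$
\theta_{k+1}=\theta_k+hr_k,\qquad r_{k+1}=r_k-hg_k+h\sqrt n\,z_{I_k}+\sqrt{2\gamma h}\,\xi_{k+1}, \tag{2}
$$

where $g_k=\nabla V(\theta_k)+\gamma r_k+\sqrt n\,\bar z$ and the $\xi_k$ are independent standard Gaussians. We consider three ways of choosing the indices.

- An **index sequence** is any random sequence in $[n]$. It may depend on the data and on all the $\xi_k$.
- An **$m$-bounded rule** satisfies $\mathbb P(I_k=i\mid\mathcal F_k)\le m/n$. Here $(\theta_k,r_k)$ is adapted to the filtration $\mathcal F_k$, and $\xi_{k+1}$ is independent of $\mathcal F_k$. The index may be coupled with $\xi_{k+1}$. Any choice among $m$ fresh uniform candidates is $m$-bounded.
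- **State-dependent weights** draw $I_k$ with probabilities $p_i(\theta_k,r_k)$, independently of $\xi_{k+1}$.

Let $\tau$ be an independent uniform time in $\{K,\dots,2K-1\}$. Write $\mu$ for the law of $(\theta_\tau,r_\tau)$ **given the data**, and $\mu_\theta$ for its position marginal. Throughout,

$$
d\to\infty,\qquad n\ge d^{1+\rho},\qquad n^{10}\le K\le e^{o(d)},\qquad m\to\infty . \tag{3}
$$

Each theorem holds on a set of data whose probability tends to one. Error terms are deterministic and uniform over $V$ and over the selection rule. Constants $C$ depend only on parameters that are held fixed.

## 4 Method and Results

### 4.1 Motivation: How Much Heat Can a Choice Remove?

This subsection is heuristic. A kick $h\sqrt n z_I$ changes $\|r\|^2$ by about $2h\sqrt n\langle r,z_I\rangle+h^2nd$. To keep $\|r\|^2\approx d$, the chosen datum must have a component of about $h\sqrt{nd}/2$ in the direction of $-r$. A fraction of about $e^{-h^2nd/8}$ of the data does.

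An $m$-bounded rule needs this fraction to be at least $1/m$. Moreover, a datum points the wrong way once it has been used, and the momentum takes about $d/\Lambda$ steps to turn. The pool must therefore contain roughly $d$ points. Both requirements together give $h\le h_1$.

Selection can also push the position towards the mode. The following theorem accounts for both uses. Define

$$
J(a,b)=J_r+J_\theta,\qquad J_r=\frac{h^2nd}{8b^2},\qquad J_\theta=\frac{d\,b^4}{2na^2}.
$$

**Theorem 1.** *Assume (3), $m\le n/d$ and $h_1/C\le h\le Ch_2$. For an $m$-bounded rule, let $a^2=\mathbb E\|\theta_\tau\|^2/d$ and $b^2=\mathbb E\|r_\tau\|^2/d$. If $a\le C$, then $J(a,b)\le(1+o(1))\Lambda$.*

The two step sizes in (1) come from the identities

$$
J_r=\frac{\Lambda}{b^2}\Big(\frac h{h_1}\Big)^2,\qquad \min_bJ(a,b)=\frac{\Lambda}{a^{2/3}}\Big(\frac h{h_2}\Big)^{4/3}. \tag{4}
$$

The minimum is attained at $b^2=(hna)^{2/3}/2$.

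### 4.2 Maximum-Entropy Weights

Fix $c>0$. We construct weights in two cases.

- **Case A.** $V$ is as in Sec. 3, $h=ch_1$, $a=1$, and $b\ge1$ is a constant with $b>c$.
- **Case B.** $V=\|\theta\|^2/2$, $h=ch_2$, $a\ge1$ is a constant with $a>c^2$, and $b^2=(hna)^{2/3}/2$.

In both cases $J_r\asymp\Lambda$, and $J=J(a,b)\le(1-\delta)\Lambda$ for a fixed $\delta>0$. Put

$$
y_k=\frac{\theta_{k+1}}a,\quad v_k=\frac{r_k}b,\quad \varepsilon=\frac{h\sqrt n}b,\quad \alpha=\frac{\varepsilon^2}2,\quad \omega=\frac{hb}a,\quad s=\frac{\sqrt{2\gamma h}}b .
$$

Both $y_k$ and $v_k$ are functions of $(\theta_k,r_k)$. At the current state define

$$
q=-\frac\omega\varepsilon\nabla V(y),\qquad u=q-\frac\varepsilon2v+\frac g{\sqrt n},\qquad N=\Big\lfloor\frac n5e^{-\|u\|^2/2-2\|u\|}\Big\rfloor,
$$

$$
\mathcal B=\big\{z:\ |\langle z-u,e\rangle|\le2\|e\|\ \text{ for } e=y,v,q,u\big\}.
$$

Call the state *active* if $\|u\|^2\le(2-\delta)\Lambda$. At an active state, use the probability vector of maximum entropy subject to

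$$
\sum_ip_iz_i=u,\qquad p_i\le1/N,\qquad p_i=0\ \text{ if } z_i\notin\mathcal B. \tag{5}
$$

At other states use uniform weights.

**Theorem 2.** *Assume (3) and Case A or B. Then (5) is feasible at every active state, all weights are at most $m/n$, and*

$$
W_2\big(\mathrm{Law}(\theta_\tau/a,\ r_\tau/b),\ \pi\big)=o(\sqrt d).
$$

### 4.3 Sharp Error Bounds

Our main result concerns the joint law.

**Theorem 3.** *Assume (3), let $V$ be as in Sec. 3, and let $h=ch_1$ with $c>0$ fixed.*

1. *There are state-dependent weights $p_i\le m/n$ with $W_2(\mu,\pi)\le\big((c-1)_++o(1)\big)\sqrt d$.*
2. *If $m\le n/d$, every $m$-bounded rule has $W_2(\mu,\pi)\ge(c-1-o(1))\sqrt d$.*
3. *If $\Lambda=\log(n/d)$ and $c>1$, there is $\beta(c)>0$ such that every index sequence has $W_2(\mu,\pi)\ge\beta(c)\sqrt d$.*

If only the position matters, the momentum may be left hot, and larger steps become possible.

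**Theorem 4.** *Assume (3), let $V=\|\theta\|^2/2$, and let $h=ch_2$ with $c>0$ fixed.*

1. *There are state-dependent weights $p_i\le m/n$ with $W_2(\mu_\theta,\pi_\theta)\le\big((c^2-1)_++o(1)\big)\sqrt d$.*
2. *If $m\le n/d$, every $m$-bounded rule has $W_2(\mu_\theta,\pi_\theta)\ge(c^2-1-o(1))\sqrt d$.*
3. *If $\Lambda=\log(n/d)$, every index sequence has $W_2(\mu_\theta,\pi_\theta)\ge\big(\tfrac3{256}c^2-1-o(1)\big)\sqrt d$.*

**Remark** (*what is sharp*). For $m\le n/d$, both theorems identify the optimal error to leading order. For unrestricted selection, Theorem 3 identifies the threshold but not the optimal error above it. Theorem 4 places the unrestricted position threshold between $h_2$ and $10h_2$, and we do not determine its constant.

### 4.4 Practical Implications

Algorithm 1 of [1] selects among $M+1$ uniform candidates. The lower bounds for $m$-bounded rules therefore apply to it whenever $M+1\le m$, whatever its hyperparameter $\boldsymbol x$ or acceptance rule. While $m\le n/d$, doubling $h_1$ requires raising $m$ to the fourth power. Beyond $m=n/d$ the joint threshold does not move, even for the ideal weights with $M=\infty$.

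A biased gradient is essential for the gain. With conditionally unbiased weights, including the variance-optimal weights of [1, Thm. 1], $W_2(\mu,\pi)/\sqrt d$ diverges whenever $h\to0$ and $hn\to\infty$ (Appendix B).

We do not claim that EWSG attains the thresholds, and computing (5) takes a full data pass. The lower bounds concern selection within (2). They do not apply to methods that change the update, such as control variates.

## Appendix A. Preliminary Estimates

By (3), $\Lambda\to\infty$, $\log n=o(d)$, and $1/n\ll h_1\ll h_2\ll1$.

**Lemma 5.** *Fix $\delta,\eta\in(0,1)$. With probability tending to one, the data satisfy the following.*

- **(D1)** $\|z_i\|=(1+o(1))\sqrt d$ *for all $i$, and* $\sqrt n\|\bar z\|\le2\sqrt d$.
- **(D2)** *If $m\le n/d$, every probability vector with $p_i\le m/n$ has* $\|\sum p_iz_i\|^2\le(2+o(1))\Lambda$.
- **(D3)** *Every $w\in\mathbb R^n$ with at most $\eta d/\log(n/d)$ nonzero entries has* $\|\sum w_iz_i\|\ge(1-\sqrt{2\eta}-o(1))\sqrt d\,\|w\|$.
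- **(D4)** *Every intersection $S$ of at most nine closed half-spaces with $\mathsf N(S)\ge(d/n)^{1-\delta/3}$ contains at least $n\mathsf N(S)/2$ data points.*

**Proof.** (D1) follows from Gaussian concentration and a union bound.

For (D2), put $\ell=\lfloor n/m\rfloor\ge d$. The vector $p$ is a convex combination of uniform distributions on $\ell$-element sets. Use $\mathbb P(\|G\|>\sqrt d+t)\le e^{-t^2/2}$ with $t=\sqrt{2\ell\log(en/\ell)}+\sqrt d$. By a union bound, every average of $\ell$ distinct data points has norm at most $\sqrt{2\log(en/\ell)}+2\sqrt{d/\ell}$.

For (D3), put $L=\lfloor\eta d/\log(n/d)\rfloor=o(d)$. The least singular value of a $d\times L$ Gaussian matrix is below $\sqrt d-\sqrt L-t$ with probability at most $e^{-t^2/2}$ [18]. There are at most $(en/L)^L=e^{(\eta+o(1))d}$ supports.

For (D4), let $\mathsf N_n$ be the empirical measure. For a class of sets with growth function $\Pi$, the relative deviation inequality [19] states

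$$
\mathbb P\Big(\sup_S\frac{\mathsf N(S)-\mathsf N_n(S)}{\sqrt{\mathsf N(S)}}>t\Big)\le4\,\Pi(2n)\,e^{-nt^2/4}.
$$

Here $\Pi(2n)\le(2n+1)^{9(d+1)}$. Take $t^2=(d/n)^{1-\delta/3}/4$, so that $nt^2\gg d\log n$. ∎

From now on, expectations are conditional on the data unless we say otherwise.

**Lemma 6.** *If $1/n\le h=o(1)$, every index sequence satisfies $\sup_k(\mathbb E\|(\theta_k,r_k)\|^8)^{1/8}\le Cn$.*

**Proof.** For a small constant $c_0>0$, the function $\mathcal H=V(\theta)+\|r\|^2/2+c_0\langle\theta,r\rangle$ is comparable to $\|\theta\|^2+\|r\|^2$. A noiseless full-gradient step changes it by

$$
-h\big[(\gamma-c_0)\|r\|^2+c_0\langle\theta,\nabla V(\theta)+\gamma r\rangle\big]+O(h^2\mathcal H)\le-h\mathcal H/C .
$$

Adding a vector $e$ to the momentum increases it by at most $C\sqrt{\mathcal H}\|e\|+\|e\|^2/2$. Young's inequality and (D1) now give the pathwise bound

$$
\mathcal H_{k+1}\le(1-h/C)\mathcal H_k+C(hnd+\|\xi_{k+1}\|^2).
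$$

Hence $\|\mathcal H_k\|_{L^4}\le C(nd+d/h)\le Cn^2$. ∎

Consequently, if $|Q(\theta,r)|\le C(d+\|\theta\|^2+\|r\|^2)$, then telescoping gives

$$
\mathbb EQ(\theta_{\tau+j},r_{\tau+j})-\mathbb EQ(\theta_\tau,r_\tau)=O(jn^2/K)=O(jn^{-8}). \tag{6}
$$

## Appendix B. Proof of Theorem 1

Let $D_k=\mathbb E[z_{I_k}\mid\mathcal F_k]-g_k/\sqrt n$, so that $\mathbb E[r_{k+1}-r_k\mid\mathcal F_k]=h\sqrt nD_k$. Apply (6) to $\|\theta\|^2$, $\langle\theta,r\rangle$ and $\|r\|^2$. Up to errors $O(n^{-7})$, we get $\mathbb E\|\theta_{\tau+1}\|^2=da^2$ and

$$
\mathbb E\langle\theta_{\tau+1},r_\tau\rangle=\frac{hdb^2}2,\qquad
-\mathbb E\langle\theta_{\tau+1},D_\tau\rangle=\frac{db^2}{\sqrt n},\qquad
-\mathbb E\langle r_\tau,D_\tau\rangle=\frac{\mathbb E\|r_{\tau+1}-r_\tau\|^2}{2h\sqrt n}. \tag{7}
$$

By (D2), $\|D_\tau\|_{L^2}\le2\sqrt\Lambda+C(1+b)\sqrt{d/n}$. The second identity and Cauchy–Schwarz give $b^2\le C\sqrt{n\Lambda/d}+C(1+b)$. Thus $b=O((n\Lambda/d)^{1/4})$ and $\|g_\tau\|_{L^2}/\sqrt n=o(1)$. Applying (D2) again,

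$$
\|D_\tau\|_{L^2}^2\le(2+o(1))\Lambda .
$$

Since $hn\to\infty$, the term $h\sqrt nz_{I_\tau}$ dominates the increment in (2) in $L^2$. The last expression in (7) is therefore $(1+o(1))hd\sqrt n/2$. Cauchy–Schwarz in the third identity gives $b\ge1/C$, and in the second it gives $a\ge n^{-1/2}$. So the errors $O(n^{-7})$ are negligible.

Let $e_1,e_2$ be the unit vectors of the Hilbert space $L^2$ in the directions of $\theta_{\tau+1}$ and $r_\tau$. By (7), the inner products of $-D_\tau$ with them are $(1+o(1))\sqrt{2J_\theta}$ and $(1+o(1))\sqrt{2J_r}$. In particular $J_\theta,J_r=O(\Lambda)$. Also

$$
\langle e_1,e_2\rangle_{L^2}=(1+o(1))\frac{hb}{2a}=(2+o(1))\frac{\sqrt{J_\theta J_r}}d=o(1).
$$

Hence $2J_\theta+2J_r\le(1+o(1))\|D_\tau\|^2_{L^2}$, which proves the theorem. ∎

For unbiased weights, $D_k=-(\nabla V(\theta_k)+\gamma r_k)/\sqrt n$. Suppose $h\to0$, $hn\to\infty$ and $a,b=O(1)$. The third identity in (7) then reads $O(d/\sqrt n)=(1+o(1))hd\sqrt n/2$, which is impossible. This proves the claim in Sec. 4.4.

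## Appendix C. Proof of Theorem 2

In both cases,

$$
\varepsilon^2\asymp\Lambda/d,\qquad 1/n\le\omega\le\alpha,\qquad 1/n\le s=o(\varepsilon),\qquad hd=o(\Lambda),\qquad b\sqrt{d/n}=o(1).
$$

In Case A, $\omega=o(\alpha)$ and $J_\theta=o(1)$. In Case B, $\omega=\alpha/\sqrt2$. Whenever $\|y\|,\|v\|=O(\sqrt d)$, we have $\|g\|/\sqrt n=o(1)$.

### C.1 The weights exist

Consider an active state and a closed half-space $S$ with $u$ on its boundary. The set $\mathcal B-u$ is symmetric and has Gaussian measure at least $1-4\cdot0.046>0.8$. On this set $|\langle u,\cdot\rangle|\le2\|u\|$. Therefore

$$
\mathsf N(\mathcal B\cap S)\ge0.4\,e^{-\|u\|^2/2-2\|u\|}\ge e^{-(1-\delta/3)\Lambda}.
$$

By (D4), $\mathcal B\cap S$ contains at least $N$ data points, and their average lies in $S$.

The means allowed by the last two constraints in (5) thus form a compact convex set that meets every such $S$. By separation, this set contains $u$. Finally $N\ge ne^{-\Lambda}\ge n/m$, so $p_i\le m/n$.

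At an active state, (2) becomes

$$
v_{k+1}=(1-\alpha)v_k-\omega\nabla V(y_k)+\zeta_k,\qquad y_{k+1}=y_k+\omega v_{k+1}, \tag{8}
$$

where $\zeta_k=\varepsilon(z_{I_k}-u_k)+s\xi_{k+1}$ has conditional mean zero.

### C.2 The chain stays active

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-K^{-2}$ on which the following holds. For all $k\le2K$, the state is active, $\|y_k\|\le2\sqrt{\kappa d}$, $\|v_k\|\le2\sqrt d$ and $\|\xi_{k+1}\|\le2\sqrt d$. For $K\le k\le2K$,*

$$
\|v_k\|^2=(1+o(1))d,\qquad\|q_k\|^2=2J_\theta+o(\Lambda),\qquad\varepsilon\langle q_k,v_k\rangle=o(\Lambda). \tag{9}
$$

**Proof.** Let $k_*$ be the first time the state is inactive or the bound on $\|y_k\|$ or $\|v_k\|$ fails. For $k<k_*$, the definition of $\mathcal B$ makes $\langle\zeta_k,y_k\rangle$ and $\langle\zeta_k,v_k\rangle$ conditionally sub-Gaussian with variance proxy $O(\alpha d)$. All martingale sums below are stopped at $k_*$.

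The bound on the $\xi_k$ fails with probability at most $3Ke^{-d/2}$. When it holds, $\|\zeta_k\|^2=(2+o(1))\alpha d$ for $k<k_*$.

*Case A.* Put $\tilde y_k=y_k+\omega(1-\alpha)v_k/\alpha$ and $\lambda=\omega^2/\alpha$. By (8),

$$
\tilde y_{k+1}=\tilde y_k-\lambda\nabla V(y_k)+(\omega/\alpha)\zeta_k,
$$

and $\|\tilde y_k-y_k\|=o(\sqrt d)$. For $k<k_*$, expanding squares and using strong convexity gives

$$
\|v_{k+1}\|^2=(1-\alpha)^2\|v_k\|^2+(2+o(1))\alpha d+2(1-\alpha)\langle v_k,\zeta_k\rangle,
$$

$$
\|\tilde y_{k+1}\|^2\le(1-2\lambda/\kappa)\|\tilde y_k\|^2+(2+o(1))\lambda d+2(\omega/\alpha)\langle\tilde y_k,\zeta_k\rangle .
$$

Unroll both recursions. Each discounted martingale sum has variance proxy $O(d)$. By Azuma's inequality and a union bound, all of them are $O(\sqrt{d\log K})=o(d)$, except with probability $K^{-3}$. For $k\le\min\{k_*,2K\}$ it follows that

$$
\|v_k\|^2=\big(1-(1-\alpha)^{2k}+o(1)\big)d,\qquad\|y_k\|^2\le(\kappa+o(1))d,\qquad\|q_k\|=o(1).
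$$

*Case B.* Let $X_k$ be the $2\times d$ matrix with rows $y_k,v_k$. Then $X_{k+1}=AX_k+e\zeta_k^T$, where $e=(\omega,1)^T$ and

$$
A=I+\alpha\begin{pmatrix}0&2^{-1/2}\\-2^{-1/2}&-1\end{pmatrix}+O(\alpha^2).
$$

Hence $\|A^j\|\le C\exp(-\alpha j/C)$ and $2\alpha ee^T=I-AA^T+O(\alpha^2)$. Unroll

$$
X_{k+1}X_{k+1}^T=AX_kX_k^TA^T+\|\zeta_k\|^2ee^T+AX_k\zeta_ke^T+e(AX_k\zeta_k)^T .
$$

The martingale entries again have variance proxy $O(d)$. With the same exceptional probability, for $k\le\min\{k_*,2K\}$,

$$
X_kX_k^T/d=I-A^k(A^k)^T+o(1).
$$

In both cases these estimates give $\|u_k\|^2\le2J+o(\Lambda)<(2-\delta)\Lambda$ and strictly improve the norm bounds. So $k_*>2K$. Since $\alpha K\to\infty$, they also give (9). ∎

### C.3 Small sets expand

Split a momentum step as

$$
v_k^-=v_k-\frac hbg_k,\qquad v_{k+1}=v_k^-+\varepsilon z_{I_k}+s\xi_{k+1}.
$$

Let $\mathcal Q$ be a $d^{-1/2}$-net of the ball of radius $\sqrt{2\Lambda}$, with $|\mathcal Q|\le n^d$. Let $\hat q_k$ be the net point nearest to $q_k$. It is a function of $y_k$. For a deterministic sequence $\eta\to0$, define

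$$
\chi(w,z)=\mathbf 1\{\|w\|^2\le2J+\eta\Lambda,\ \langle w,z\rangle\ge2J-\eta\Lambda\},
$$

$$
\chi_0(q,z)=\mathbf 1\{\langle q,z\rangle\ge\|q\|^2/2+J_\theta-\eta\Lambda\}.
$$

Let $T_{q,z}$ be the operator on $L^2(\mathbb R^d,dv)$ with kernel

$$
T_{q,z}(v,v')=\chi_0(q,z)\,\chi(q-\tfrac\varepsilon2v,z)\,\varphi_s(v'-v-\varepsilon z)\,\chi(q+\tfrac\varepsilon2v',z),
$$

and put $T_q=\sum_iT_{q,z_i}$.

If $\eta\to0$ slowly enough, then on $\mathcal G$ and for $K\le k<2K$,

$$
\text{all three indicators equal 1 at }(q,z,v,v')=(\hat q_k,z_{I_k},v_k^-,v_{k+1}). \tag{10}
$$

Indeed, (9) and $z_{I_k}\in\mathcal B$ give, up to $o(\Lambda)$,

$$
\|q_k\pm\tfrac\varepsilon2v_k\|^2=2J,\qquad\langle q_k,z_{I_k}\rangle=2J_\theta,\qquad\tfrac\varepsilon2\langle v_k,z_{I_k}\rangle=-2J_r .
$$

Replacing $q_k,v_k$ by $\hat q_k,v_k^-$ changes these quantities by $o(\Lambda)$. Passing to $v_{k+1}$ changes the squared norms by $o(\Lambda)$. It adds $\varepsilon^2\|z_{I_k}\|^2/2+O(\varepsilon sd)=4J_r+o(\Lambda)$ to the last inner product. This proves (10).

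**Lemma 8.** *With probability tending to one over the data, the following holds for all $q\in\mathcal Q$. First, $\|T_q\|\le ne^{-J+o(\Lambda)}$. Second, for each fixed $\beta>0$ there is $\beta'>0$ such that, for large $d$,*

$$
\|\mathbf 1_ST_q\mathbf 1_S\|\le ne^{-J-\beta'\Lambda}
$$

*for every measurable $S$ whose volume is at most that of the ball of radius $\sqrt{d/(1+\beta)}$. The set $S$ may depend on the data.*

**Proof.** In this proof, expectations are over the data.

*Concentration.* A Chernoff bound gives $\mathbb E\chi(w,z)\le e^{-J+2\eta\Lambda}$ for every $w$. Set $B=ne^{-J+2\eta\Lambda}$, and note that $B\ge d(n/d)^\delta$. The operator $T_{q,z}$ is a contraction placed between two multiplications by indicators. Therefore

$$
\|T_{q,z}\|\le1,\qquad n\|\mathbb ET_{q,z}T_{q,z}^*\|\le B,\qquad n\|\mathbb ET_{q,z}^*T_{q,z}\|\le B .
$$

Cauchy–Schwarz, applied to the two indicators, also gives $\|\mathbb ET_q\|\le B$. The kernel vanishes unless $v$ lies in a ball of radius $O(\sqrt d)$, so $\|T_{q,z}\|_{\rm HS}^2\le n^{Cd}$.

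We use the following form of the intrinsic-dimension Bernstein inequality [20, Thm. 7.3.1]. Let $Z$ be a sum of independent centered matrices of norm at most 2, with $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le B$. Then for $t\ge\sqrt B+2/3$,

$$
\mathbb P(\|Z\|>t)\le4\Big(1+\frac{2\,\mathbb E\|Z\|_{\rm HS}^2}B\Big)\exp\Big(-\frac{t^2/2}{B+2t/3}\Big).
$$

The bound does not involve the matrix size, so it extends to Hilbert–Schmidt operators by finite-dimensional compression. Take $t=C\sqrt{Bd\log n}\le B$ and a union bound over $\mathcal Q$. With probability tending to one,

$$
\max_{q\in\mathcal Q}\|T_q-\mathbb ET_q\|\le C\sqrt{Bd\log n}\le ne^{-J-\delta\Lambda/3}. \tag{11}
$$

This proves the first claim.

*The mean operator on small sets.* We have $\chi_0(q,z)\varphi_1(z)\le e^{-J_\theta+\eta\Lambda}\varphi_1(z-q)$. With $\sigma^2=\varepsilon^2+s^2$, it follows that

$$
\mathbb ET_q(v,v')\le ne^{-J_\theta+\eta\Lambda}\varphi_\sigma(v'-v-\varepsilon q).
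$$

By the Riesz rearrangement inequality, the norm of this Gaussian kernel restricted to $S$ is at most the norm of convolution with $\varphi_\sigma$ restricted to the centered ball of radius $\sqrt{d/(1+\beta)}$.

Apply Schur's test with $\psi(v)=e^{-\lambda\|v\|^2/2}$ and $\lambda=(1+\beta)/2$. On the ball,

$$
\frac{\varphi_\sigma*\psi}\psi\le(1+\lambda\sigma^2)^{-d/2}\exp\Big(\frac{\lambda^2\sigma^2d}{2(1+\beta)}\Big)=e^{-(1+\beta)J_r+o(\Lambda)},
$$

because $J_r=\varepsilon^2d/8$. So $\|\mathbf 1_S\,\mathbb ET_q\,\mathbf 1_S\|\le ne^{-J-\beta J_r+o(\Lambda)}$. Combine this with (11) and $J_r\asymp\Lambda$. ∎

### C.4 The momentum is nearly Gaussian given the position

**Lemma 9.** *Uniformly over measurable $F(y,v)$ that are 1-Lipschitz in $v$,*

$$
\mathbb E\big[F(y_\tau,v_\tau)-F(y_\tau,G)\big]=o(\sqrt d).
$$

**Proof.** Subtracting a function of $y$, assume that $\mathbb EF(y,G)=0$ for every $y$. Let $f_k^-$ and $f_k^+$ be the densities of $(y_k,v_k^-)$ and $(y_k,v_{k+1})$. Define

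$$
R_k=\frac1{p_{I_k}}\sqrt{\frac{f_k^+(y_k,v_{k+1})}{f_k^-(y_k,v_k^-)}} .
$$

We bound $\mathbb E\log R_\tau$ from both sides.

*Lower bound.* Let $H_k$ be the differential entropy of $(y_k,v_k)$. For $k\ge2$, the last two injected noises bound its density by $(\omega s^2)^{-d}$. Together with Lemma 6, this gives $|H_k|\le Cd\log n$.

The position update preserves volume, so $f_k^+$ has entropy $H_{k+1}$. For fixed $y$, the map $v\mapsto v^-$ is a diffeomorphism with derivative $(1-\gamma h)I+h^2\nabla^2V$. So $f_k^-$ has entropy $H_k+O(hd)$.

On $\mathcal G$, (5) and (9) give $\log(1/p_{I_\tau})\ge\log n-J-o(\Lambda)$. Off $\mathcal G$, this quantity is nonnegative. The entropies telescope, and hence

$$
\mathbb E\log R_\tau\ge\log n-J-o(\Lambda). \tag{12}
$$

*Upper bound.* Fix $t>0$ and consider the partition

$$
E_0=\mathcal G^c,\qquad E_1=\mathcal G\cap\{F(y_\tau,v_\tau)\ge2t\sqrt d\},\qquad E_2=\mathcal G\setminus E_1.
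$$

On $\mathcal G$, both $v_\tau^-$ and $v_{\tau+1}$ are within $o(\sqrt d)$ of $v_\tau$. So on $E_1$ both lie in $S_{y_\tau}$, where

$$
S_y=\{v:\ \|v\|^2\le(1+o(1))d,\ F(y,v)\ge t\sqrt d\}.
$$

Gaussian concentration gives $\mathsf N(S_y)\le e^{-t^2d/2}$. The Gaussian density on $S_y$ is at least $(2\pi e)^{-d/2}e^{-o(d)}$. Hence $S_y$ has volume at most $(2\pi e)^{d/2}e^{-t^2d/2+o(d)}$, and Lemma 8 applies to it with $\beta=t^2/2$.

In the expectation of $R_k$, the factor $1/p_{I_k}$ cancels the selection probability. For any nonnegative $\Phi$,

$$
\mathbb E\big[R_k\Phi(y_k,v_k^-,I_k,v_{k+1})\big]\le\sum_i\iiint\sqrt{f_k^-(y,v)f_k^+(y,v')}\;\varphi_s(v'-v-\varepsilon z_i)\,\Phi(y,v,i,v')\,dv\,dv'\,dy .
$$

For each $y$, the functions $\sqrt{f_k^\pm(y,\cdot)}$ have squared $L^2$ norm equal to the density of $y_k$ at $y$. Taking $\Phi=1$ therefore gives $\mathbb ER_\tau\le n$. By (10) and Lemma 8, we also get

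$$
\mathbb E[R_\tau\mathbf 1_{E_1}]\le ne^{-J-\beta'\Lambda},\qquad\mathbb E[R_\tau\mathbf 1_{E_2}]\le ne^{-J+o(\Lambda)} .
$$

Apply Jensen's inequality on each $E_j$ and use $\mathbb P(E_0)\le K^{-2}$:

$$
\mathbb E\log R_\tau\le\log3+\log n-J-\beta'\Lambda\,\mathbb P(E_1)+o(\Lambda).
$$

Comparison with (12) shows that $\mathbb P(E_1)=o(1)$, uniformly in $F$. Since $|F(y,v)|\le\|v\|+\sqrt d$, Lemmas 6 and 7 give $\mathbb EF(y_\tau,v_\tau)\le(2t+o(1))\sqrt d$. Let $t\downarrow0$, and repeat the argument for $-F$. ∎

### C.5 The position has the target law

Write $y=y_\tau$ and $v=v_\tau$. Let $f\in C^2$ satisfy $\|\nabla^2f\|_{\rm op}\le C$ and $\|\nabla f(0)\|\le C\sqrt d$. Put

$$
F(y,v)=\omega^{-1}\langle\nabla f(y)-\nabla f(y-\omega v),v\rangle .
$$

Recall that $y_{k-1}=y_k-\omega v_k=\theta_k/a$. Applying (6) to $f(y_{k-1})-f(0)$ gives $\mathbb E\langle\nabla f(y),v\rangle=O(\omega d)$. Applying it to $\langle\nabla f(y_{k-1}),v_k\rangle$ and using (8) gives

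$$
\mathbb EF(y,v)-\mathbb E\langle\nabla f(y),\nabla V(y)\rangle=\frac\alpha\omega\,\mathbb E\langle\nabla f(y),v\rangle+o(1)=o(d).
$$

Inactive states contribute $O(n^2/K)$ before the division by $\omega$, by Lemmas 6 and 7.

We have $|F|\le C\|v\|^2$ and $\|\nabla_vF\|\le C\|v\|$. Projecting $v$ onto the ball of radius $2\sqrt d$ makes $F$ an $O(\sqrt d)$-Lipschitz function of $v$, and changes $\mathbb EF(y,v)$ and $\mathbb EF(y,G)$ by $o(1)$. Lemma 9 thus gives $\mathbb EF(y,v)=\mathbb EF(y,G)+o(d)$. Gaussian integration by parts yields

$$
\mathbb E\Delta f(y-\omega G)=\mathbb E\langle\nabla f(y),\nabla V(y)\rangle+o(d). \tag{13}
$$

Fix $t>0$ and let $Y=y-\omega G+tG'$, where $G'$ is another independent standard Gaussian. The density $\nu$ of $Y$ satisfies $-\nabla^2\log\nu\preceq t^{-2}I$.

Caffarelli's contraction theorem [21, 22] states that the Brenier map from $e^{-U_0}$ to $e^{-U_1}$ is $\sqrt{\lambda_0/\lambda_1}$-Lipschitz if $\nabla^2U_0\preceq\lambda_0I$ and $\nabla^2U_1\succeq\lambda_1I$. So the Brenier map $\nabla\psi$ from $\nu$ to $\pi_\theta$ is $\sqrt\kappa/t$-Lipschitz. Set

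$$
f_0(x)=\|x\|^2/2-\psi(x),\qquad W=W_2(\nu,\pi_\theta)=\|\nabla f_0(Y)\|_{L^2}=O(\sqrt d).
$$

As in [23], the change-of-variables formula, strong convexity and $\log\det A\le\operatorname{tr}A-d$ give

$$
\begin{aligned}
0\le\mathrm{KL}(\nu\|\pi_\theta)&=\mathbb E\big[V(Y)-V(\nabla\psi(Y))+\log\det\nabla^2\psi(Y)\big]\\
&\le\mathbb E\big[\langle\nabla V(Y),\nabla f_0(Y)\rangle-\Delta f_0(Y)\big]-\frac{W^2}{2\kappa}.
\end{aligned}
$$

The function $f=f_0*\varphi_t$ meets the conditions for (13), with constants depending on $t$. Hence $\mathbb E\Delta f_0(Y)=\mathbb E\langle\nabla f_0(Y),\nabla V(y)\rangle+o(d)$. Substituting,

$$
\frac{W^2}{2\kappa}\le\mathbb E\langle\nabla V(Y)-\nabla V(y),\nabla f_0(Y)\rangle+o(d)\le2\kappa t\sqrt d\,W+o(d).
$$

So $W_2(\mathrm{Law}(y),\pi_\theta)\le(4\kappa^2t+t+o(1))\sqrt d$. Since $t$ is arbitrary, this distance is $o(\sqrt d)$.

Together with Lemma 9, this gives $W_1(\mathrm{Law}(y,v),\pi)=o(\sqrt d)$. Both laws have fourth moments $O(d^2)$, by Lemmas 6 and 7. The inequality $\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^4}^{2/3}$ then upgrades $W_1$ to $W_2$. Finally $\theta_\tau/a=y-\omega v$ with $\omega\to0$, which completes the proof of Theorem 2. ∎

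## Appendix D. Proof of Theorem 3

**Part 1.** Apply Theorem 2 in Case A. Take $b=1$ if $c<1$. Otherwise let $b\downarrow c$ by a diagonal argument.

**Part 2.** We may assume $W_2(\mu,\pi)\le c\sqrt d$, so that $a=O(1)$. Theorem 1 and (4) give $b\ge c-o(1)$. The triangle inequality in $L^2$ gives $W_2(\mu,\pi)\ge(b-1)\sqrt d$.

**Part 3.** We show that every choice of the next $L$ indices increases the norm of a typical Gaussian momentum.

Choose a fixed $\eta>0$ with $c_1=c(1-2\sqrt\eta)>1$, and choose $c_2\in(1,c_1)$. Put $L=\lfloor\eta d/\Lambda\rfloor$ and

$$
\Sigma=\big\{h\sqrt n\,(z_{i_1}+\dots+z_{i_L}):\ i_1,\dots,i_L\in[n]\big\}.
$$

The order of the indices does not matter, so $|\Sigma|\le\binom{n+L-1}L\le e^{(\eta+o(1))d}$. The multiplicities $w_i$ of the indices satisfy $\sum w_i^2\ge L$. By (D3), every $x\in\Sigma$ therefore has $\|x\|\ge c_1\sqrt{8\eta d}$.

With probability at least $1-|\Sigma|e^{-c_2^2\eta d}=1-o(1)$, we have $\langle G,x\rangle\ge-c_2\sqrt{2\eta d}\,\|x\|$ for all $x\in\Sigma$. On this event,

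$$
\|G+x\|^2\ge\|G\|^2+8\eta c_1(c_1-c_2)d\qquad\text{for all }x\in\Sigma .
$$

Thus the nonnegative 1-Lipschitz function $f(r)=\min_{x\in\Sigma}\|r+x\|$ satisfies $\mathbb Ef(G)\ge(1+3\beta)\sqrt d$ for some $\beta=\beta(c)\in(0,1)$.

Now take any index sequence and write $W=W_2(\mu,\pi)$. We may assume $W\le\sqrt d$, so that $\mu$ has second moment $O(d)$. By (2),

$$
f(r_\tau)\le\|r_{\tau+L}\|+h\sum_{j=0}^{L-1}\|g_{\tau+j}\|+\sqrt{2\gamma h}\,\Big\|\sum_{j=1}^L\xi_{\tau+j}\Big\| .
$$

Since $hL\to0$, (6) gives $\mathbb Ef(r_\tau)\le\mathbb E\|r_\tau\|+o(\sqrt d)$. Both $f$ and the norm are 1-Lipschitz, so

$$
(1+3\beta)\sqrt d-W\le\sqrt d+W+o(\sqrt d).
$$

Hence $W\ge\beta\sqrt d$ for large $d$. ∎

## Appendix E. Proof of Theorem 4

**Part 1.** Apply Theorem 2 in Case B. Take $a=1$ if $c<1$, and otherwise let $a\downarrow c^2$.

For the lower bounds, let $a^2=\mathbb E\|\theta_\tau\|^2/d$. Since $W_2(\mu_\theta,\pi_\theta)\ge(a-1)\sqrt d$, we may assume $a\le c^2$.

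**Part 2.** Theorem 1 and (4) give $a\ge c^2-o(1)$.

**Part 3.** By (2),

$$
\theta_{k+2}-2\theta_{k+1}+\theta_k=h^2\sqrt n\,z_{I_k}-h^2(\theta_k+\sqrt n\bar z)-\gamma h(\theta_{k+1}-\theta_k)+h\sqrt{2\gamma h}\,\xi_{k+1}.
$$

Put $L=\lfloor9d/(64\Lambda)\rfloor$, so that $hL\to0$. Sum this identity at $k=\tau+j$ with weights $w_j=\min\{j+1,\,2L-1-j\}$, for $0\le j\le2L-2$.

The left side becomes $\theta_{\tau+2L}-2\theta_{\tau+L}+\theta_\tau$. By (6), its $L^2$ norm is at most $(4a+o(1))\sqrt d$. The last three terms on the right have $L^2$ norms $O((hL)^2\sqrt d)$, $O(hL\sqrt d)$ and $O((hL)^{3/2}\sqrt d)$. The middle estimate uses summation by parts. All three are $o(\sqrt d)$.

We have $\sum w_j^2\ge2L^3/3$. The weights are nonnegative, so merging repeated indices can only increase this sum. Apply (D3) with $\eta=9/32$, for which $1-\sqrt{2\eta}=1/4$:

$$
h^2\sqrt n\,\Big\|\sum_jw_jz_{I_{\tau+j}}\Big\|\ge\Big(\frac14-o(1)\Big)\,c^2\Big(\frac{8\Lambda}{3d}\Big)^{3/2}\sqrt{\frac{2L^3d}3}=\Big(\frac{3c^2}{64}-o(1)\Big)\sqrt d .
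$$

Therefore $a\ge3c^2/256-o(1)$. ∎
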